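# Sharp Bounds on the Error Floor of Differentially Private Distributed Parameter Estimation When the Perturbed Agent Changes over Time

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the smallest limiting mean-square error of a distributed estimator whose entire message sequence is $\varepsilon$-differentially private. At each time one agent's measurement may change by $\delta$, and that agent may vary with time. Algorithms may be fully interactive, estimates are computed from the messages, and the error is the worst case over the parameter and over finite-variance noise. For constant scalar measurements with Gram matrix $G$ and $\varepsilon\le1$, the optimal error is between $1/4$ and $2$ times $\delta^2\varepsilon^{-2}\operatorname{tr}G^{-1}$. If the dimension is fixed and the largest leverage of an agent tends to zero, the factor tends to exactly $1$ for every $\varepsilon\le\ln(5/4)$. One Laplace report per agent is then asymptotically optimal. An example shows that this fails for $\varepsilon\ge10$. For identical scalar agents and $\varepsilon\le1$, if at most $k$ of the $N$ agents are ever perturbed, the optimal error falls by a factor $\exp(-\Theta(N\varepsilon^2/k^2))$, up to constants.

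**Keywords** Differential privacy, distributed parameter estimation, minimax lower bound.

## 1 Introduction

In distributed estimation, agents learn a common parameter by exchanging functions of their measurements [2]. These messages can expose the measurements to an eavesdropper, and differential privacy [3] limits the exposure.

Wang, Tan and Zhang [1] proposed a differentially private consensus+innovations (DP-CI) algorithm. With exponentially damping step-sizes it is private over all iterations, but its error bound does not vanish [1, Theorems 4.16 and 4.17]. We ask how far any algorithm can lower this error floor.

The answer depends on a particular feature of [1]. Adjacency is defined there for each time separately, so the composition argument gives privacy even when the perturbed agent changes with time. This is the guarantee needed by a vehicle that moves through a sensor field and affects one sensor at a time.

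Several optimality results are known for related problems. Specifically, [4] ruled out exact private average consensus and found one-shot perturbation optimal within a family of linear Laplace algorithms. For a single data holder, optimal additive noise was determined in [5, 6]. For one-bit inputs, [7] proved randomized response optimal among interactive protocols. The interactive lower bounds in [8, 9] protect each party's input separately, while constraints coupling several inputs arise for graphs in [11].

The closest work is [10]. It protects one fixed agent's whole sample and lets the sample size tend to infinity. For a bounded scalar mean, $\varepsilon\le1$ and large $N\varepsilon^2$, the optimal error is then $\mathrm e^{-\Theta(N\varepsilon^2)}$. In our problem, a trusted center attains $2\delta^2/(N^2\varepsilon^2)$ for identical scalar agents by perturbing the sum of their time averages. We show that the distributed optimum is much larger than both: it has order $\delta^2/(N\varepsilon^2)$. The contributions are as follows.

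1) We bound the floor from both sides for every network satisfying the assumptions of [1]. For constant scalar measurements and $\varepsilon\le1$, the worst-case bounds differ by a factor of at most $8$ (Theorem 4.5).

2) For such measurements, fixed dimension and vanishing leverage, we find the exact asymptotic constant for $\varepsilon\le\ln(5/4)$, and find it within $2\%$ for $\varepsilon\le1$ (Theorem 4.9). The same formula is false for $\varepsilon\ge10$ (Section 5).

3) For identical scalar agents and $\varepsilon\le1$, we show that the floor changes from exponentially small to polynomial when the perturbation can visit about $\varepsilon\sqrt N$ agents (Theorem 4.11).

## 2 Preliminaries

### 2.1 Notations

The Euclidean norm and the 1-norm are $\|\cdot\|$ and $\|\cdot\|_1$. The law $\mathrm{Lap}(b)$ has density $\mathrm e^{-|y|/b}/(2b)$. We write $\psi(y)=\mathrm e^y-1-y\ge0$. Randomized response with parameter $\varepsilon$ keeps a sign with probability $\mathrm e^\varepsilon/(1+\mathrm e^\varepsilon)$ and flips it otherwise, which multiplies its mean by $\tanh(\varepsilon/2)$. We use the standard privacy guarantees of randomized response, the Laplace mechanism and adaptive composition [3].

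### 2.2 Distributed Algorithms

There are $N$ agents with independent private random seeds. At each time they send a fixed finite list of messages, possibly blank, with prescribed senders and values in standard Borel spaces. A message is a measurable function of all earlier messages, the sender's measurements so far, and the sender's seed. The estimate $z(t)$ is a measurable function of the messages up to time $t$.

Thus the lower bounds allow unlimited memory and let every agent hear every message. The algorithms we construct run on any connected graph by relaying. DP-CI is included, with $z(t)$ any agent's broadcast estimate.

## 3 Problem Formulation

### 3.1 Observation Model

Agent $i$ observes
$$y_i(t)=H_i(t)\theta+\omega_i(t)\in\mathbb R^{m_i},$$
where $\theta\in\mathbb R^n$ is unknown and the matrices $H_i(t)$ are deterministic and public. Following [1], we assume:

A1) The communication graph is connected.

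A2) $\eta_0I\le G(t):=\sum_iH_i^{\mathrm T}(t)H_i(t)\le\gamma_0I$ for all $t$, where $\eta_0>0$.

A3) The stacked noises $\omega(t)$ are i.i.d. with mean zero, and each coordinate has variance at most $\sigma^2$.

We speak of *constant scalar measurements* if $H_i(t)=H_i$ is a row vector for each $i$. Then $G(t)=G$.

### 3.2 Differential Privacy

**Definition 3.1** Two measurement streams are *$k$-adjacent* if at each time they differ for at most one agent, by at most $\delta$ in 1-norm, and at most $k$ agents are involved over all times. An algorithm is *$\varepsilon$-private under $k$-adjacency* if, for any such pair, the probabilities of any event concerning the whole message sequence differ by a factor of at most $\mathrm e^\varepsilon$.

**Remark 3.2** We take $k=N$ except in Subsection 4.4. This imposes [1, Definition 3.1] at each time and nothing more. The case $k=1$ fixes the perturbed agent.

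**The objective in this paper** is to determine the error floors
$$R_\sigma=\inf_{\varepsilon\text{-private algorithms}}\ \sup_{\theta,\ \text{noise in A3)}}\ \limsup_{t\to\infty}\mathbb E\|z(t)-\theta\|^2,\qquad R=\sup_{\sigma>0}R_\sigma .$$

## 4 The Error Floor

All lower bounds use independent $\mathrm{Lap}(b_0)$ noise coordinates, where $b_0=\sigma/\sqrt2$. Put
$$d=\min\{\delta,b_0/2\},\qquad \delta_\sigma=d\,\mathrm e^{-2d/b_0}.$$
Then $\delta_\sigma$ has order $\min\{\delta,\sigma\}$ and tends to $\delta$ as $\sigma\to\infty$.

### 4.1 Privacy Analysis

We first show that changing one coordinate can exactly imitate a small shift of all coordinates.

**Lemma 4.1** *Let $W$ have independent $\mathrm{Lap}(b_0)$ coordinates and let $\|v\|_1\le\delta_\sigma$. There is a vector $W'$, distributed as $W+v$, that differs from $W$ in at most one coordinate. That coordinate lies in the support of $v$ and changes by at most $\delta$.*

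*Proof* Let $f$ and $F$ be the density and distribution function of $\mathrm{Lap}(b_0)$, so that $f(y+u)\le\mathrm e^{|u|/b_0}f(y)$. Discard the coordinates with $v_j=0$ and set
$$p_j=\mathrm e^{d/b_0}|v_j|/d,\qquad g_j=f+\big(f(\cdot-v_j)-f\big)/p_j .$$
Since $f(\cdot-v_j)\ge(1-|v_j|/b_0)f$ and $p_j\ge|v_j|/b_0$, the function $g_j$ is a probability density. If $v_j>0$, then
$$0\le F(y)-F(y-v_j)\le v_j\max_{[y-d,y]}f\le p_j\big(F(y)-F(y-d)\big).$$
Hence the distribution function of $g_j$ lies between $F(\cdot-d)$ and $F$. The increasing map $\Gamma_j$ carrying $f$ to $g_j$ therefore moves each point by at most $d$. The case $v_j<0$ is symmetric.

Let $D_j$ be the law of $W$ with its first $j$ coordinates shifted, and let $\Gamma_j$ act on coordinate $j$. Then
$$p_j(\Gamma_jD_{j-1}-D_{j-1})=D_j-D_{j-1},\qquad \sum_jp_jD_{j-1}\le\mathrm e^{d/b_0}\sum_jp_j\,D_0\le D_0 .$$
Given $W$, apply $\Gamma_j$ with probability $p_j(\mathrm dD_{j-1}/\mathrm dD_0)(W)$, and do nothing with the remaining probability. The result has law $D_0+\sum_j(D_j-D_{j-1})$, which is the law of $W+v$. ∎

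Fix an $\varepsilon$-private algorithm and a finite time, and let $\tau=(\mu_1,\dots,\mu_K)$ be the messages up to that time. Fix a line $\theta(x)=\theta_0+\delta_\sigma xv$ in $\mathbb R^n$, and put $h_i(t)=\|H_i(t)v\|_1$. For $\mathbf x\in\mathbb Q^N$, let $P_{\mathbf x}$ be the law of $\tau$ when the measurements of agent $i$ are generated with parameter $\theta(x_i)$. When all $x_i$ equal $x$, write $P_x$ and $\mathbb E_x$.

**Lemma 4.2** *The laws $P_{\mathbf x}$ are equivalent and have densities $\exp\sum_i\ell_i(x_i)$ with respect to a common measure $\nu$, where $\ell_i$ also depends on $\tau$. Almost surely,*
$$\sum_i|\ell_i(x_i)-\ell_i(x_i')|\le\varepsilon\tag{1}$$
*whenever $\sup_t\sum_ih_i(t)|x_i-x_i'|\le1$ and $\mathbf x,\mathbf x'$ differ in at most $k$ places.*

*Proof* Apply Lemma 4.1 independently at each time. This couples the two streams so that they are $k$-adjacent, giving $P_{\mathbf x'}\le\mathrm e^\varepsilon P_{\mathbf x}$. Chaining such steps proves equivalence.

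The factorization is the rectangle property of communication protocols (see [12]). Given the first $j$ messages, the agents' private inputs are independent, and the conditional law of agent $i$'s input depends on $\mathbf x$ only through $x_i$. This follows by induction, because conditioning on a new message changes only its sender's factor.

Thus the conditional law of $\mu_j$ depends only on the history and on its sender's parameter $x$. Let $q_j(\cdot|x)$ be its density with respect to a fixed positive mixture of these countably many laws. Let $\ell_i^j(x)$ be the sum of $\ln q_l(\mu_l|x)$ over the messages $l\le j$ sent by $i$, and put $\ell_i=\ell_i^K$. By equivalence, we may restrict to the set where all these quantities are finite.

We obtain $\sum_i(\ell_i(x_i')-\ell_i(x_i))\le\varepsilon$ almost surely, simultaneously for all admissible pairs. Exchanging $x_i$ and $x_i'$ for any $i$ preserves admissibility, which gives (1). ∎

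For rational $s>0$ and $M\ge3$, let $X=\{s,2s,\dots,Ms\}$. The *grid risk* of an estimate $z=z(\tau)$ of $x$ is $r=M^{-1}\sum_{x\in X}\mathbb E_x(z-x)^2$.

**Lemma 4.3** *If $\sum_i(\ell_i(x)-\ell_i(x'))^2\le V(|x-x'|)$ almost surely for $x,x'\in X$, with $V$ deterministic, then*
$$r\ge\frac{s^2(1-1/M)^2\,\mathrm e^{-V(s)/4}}{2\big(1-(1-2/M)\mathrm e^{-V(2s)/8}\big)}.$$

*Proof* Let $p_x$ be the density of $P_x$. Averaging the densities of $P_{\mathbf x}$ over $\mathbf x\in\{x,x'\}^N$ gives
$$1=\int\sqrt{p_xp_{x'}}\ \prod_i\cosh\frac{\ell_i(x)-\ell_i(x')}2\,\mathrm d\nu .$$
Since $\cosh y\le\mathrm e^{y^2/2}$, we get $\int\sqrt{p_xp_{x'}}\,\mathrm d\nu\ge\mathrm e^{-V(|x-x'|)/8}$.

We now argue as in the number-phase uncertainty relation [13]. Let $\varphi_j=\sqrt{p_{js}/M}$ for $1\le j\le M$, and $\varphi_j=0$ otherwise. Then
$$s\sum_j\varphi_j\varphi_{j+1}=\sum_j(js-z)\varphi_j(\varphi_{j-1}-\varphi_{j+1}).$$
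The integral of the left side is at least $s(1-1/M)\mathrm e^{-V(s)/8}$. By the Cauchy-Schwarz inequality, the squared integral of the right side is at most $2r\big(1-\int\sum_j\varphi_{j-1}\varphi_{j+1}\,\mathrm d\nu\big)$. The last integral is at least $(1-2/M)\mathrm e^{-V(2s)/8}$. ∎

Let $\overline G>0$ be any matrix such that $\sum_i\|H_i(t)v\|_1^2\le v^{\mathrm T}\overline Gv$ for all $t$ and $v$. One choice is $\overline G=\gamma_0(\max_im_i)I$. For constant scalar measurements we take $\overline G=G$. Call a line *normalized* if $v^{\mathrm T}\overline Gv=1$, so that $\sum_ih_i(t)^2\le1$.

**Lemma 4.4** *Fix $X$. If the grid risk is at least $r_*$ for every $\varepsilon$-private algorithm, time, normalized line and estimate, then $R_\sigma\ge r_*\delta_\sigma^2\operatorname{tr}\overline G^{-1}$.*

*Proof* Let $e_l$ be orthonormal eigenvectors of $\overline G$ with eigenvalues $\lambda_l$. Take $\theta=\delta_\sigma\sum_lx^{(l)}e_l/\sqrt{\lambda_l}$, with the $x^{(l)}$ independent and uniform on $X$. Conditioning on the other coordinates shows that coordinate $l$ contributes at least $r_*\delta_\sigma^2/\lambda_l$ to the Bayes risk at every time. The prior has finite support and does not depend on time. Hence some support point has upper limiting risk at least the sum of these contributions. ∎

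### 4.2 Bounds for an Arbitrary Network

The upper bounds use the following *one-report algorithm*.

**Message passing** Each agent averages its measurements over a common set of $T$ times. It broadcasts the average $\overline y_i$ once, with independent $\mathrm{Lap}(\delta/\varepsilon)$ noise added to each coordinate.

**Estimation** Every agent fits $\theta$ to the $N$ reports.

Adjacent streams satisfy $\sum_i\|\overline y_i-\overline y_i'\|_1\le\delta$, so this algorithm is $\varepsilon$-private.

**Theorem 4.5** *Suppose A1)–A3) hold, and let $G_*$ be any limit point of $G(t)$. Then, for every $\varepsilon>0$,*
$$\kappa(\varepsilon)\frac{\delta_\sigma^2}{\varepsilon^2}\operatorname{tr}\overline G^{-1}\le R_\sigma\le\frac{2\delta^2}{\varepsilon^2}\operatorname{tr}G_*^{-1},\qquad \kappa(\varepsilon)=\sup_{u>0}\frac{u^2\mathrm e^{-(\varepsilon+u)^2/4}}{2\big(1-\mathrm e^{-(\varepsilon+2u)^2/8}\big)} .$$
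*Moreover, $\kappa(\varepsilon)>1/4$ for $\varepsilon\le1$, and $\kappa(\varepsilon)\to1$ as $\varepsilon\to0$.*

*Proof* On a normalized line, fix $\tau$ and let $w_i=|\ell_i(x+s)-\ell_i(x)|$. Suppose $w\ne0$ and put $c_i=w_i/\|w\|$. For each $c_i>0$, cut $[x,x+s]$ into $n_i=\lceil s/c_i\rceil\le(1+s)/c_i$ equal pieces. On one of them $\ell_i$ changes by at least $w_i/n_i$. This piece has length at most $c_i$, and $\sum_ih_i(t)c_i\le1$. Hence (1) gives
$$\varepsilon\ge\sum_i\frac{w_i}{n_i}\ge\frac{\|w\|}{1+s}.$$
Apply Lemmas 4.3 and 4.4 with $V(s)=\varepsilon^2(1+s)^2$, let $M\to\infty$, and put $u=\varepsilon s$. This proves the lower bound.

The expression defining $\kappa$ decreases in $\varepsilon$. It exceeds $0.27$ at $\varepsilon=u=1$, and equals $(u^2/4)/\sinh(u^2/4)$ at $\varepsilon=0$. Both claims about $\kappa$ follow.

For the upper bound, choose times along which $G(t)\to G_*$ and all $H_i(t)$ converge. Run the one-report algorithm on the first $T$ of them and fit by least squares. As $T\to\infty$, its risk tends to $2\delta^2\varepsilon^{-2}\operatorname{tr}G_*^{-1}$, uniformly over $\theta$ and A3). ∎

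**Remark 4.6** The bound in [1, Theorem 4.16] has terms due to the initial error, the measurement noise and the privacy noise. Theorem 4.5 shows that another algorithm can make the first two arbitrarily small, and that no algorithm can remove the third.

### 4.3 The Exact Constant for Large Networks

We now assume constant scalar measurements and define the largest leverage
$$\chi=\max_iH_iG^{-1}H_i^{\mathrm T}.$$
For identical scalar agents, $\chi=1/N$. On a normalized line, $\sum_ih_i^2=1$ and $h_i\le\sqrt\chi$. Put $\zeta=Ms\sqrt\chi$.

Condition (1) does not make the likelihood smooth. An agent may know $\theta$ almost exactly and report on which side of a threshold it lies. The next two lemmas show that such jumps use up privacy budget, and they bound the effect of the jumps.

**Lemma 4.7** *If $\zeta\le1/2$, there are nonnegative measurable functions $a,b_1,\dots,b_N$ of $\tau$ such that, with $B=\sum_ib_i$, almost surely*
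$$(1-\zeta)a+B\le\varepsilon,\qquad|\ell_i(x)-\ell_i(x')|\le ah_i|x-x'|+b_i\quad(x,x'\in X).\tag{2}$$

*Proof* Fix $\tau$. For agent $i$, give the pair $(x,x')\in X^2$ the value $|\ell_i(x)-\ell_i(x')|$ and the cost $h_i|x-x'|\le\zeta$. Consider the linear program that chooses a distribution on pairs for each agent and maximizes total expected value, subject to total expected cost at most $1-\zeta$.

There are $N+1$ constraints besides nonnegativity, so an optimal vertex randomizes for at most one agent. Give that agent its most valuable pair. The value does not decrease, and the cost is at most $1$. By (1), the optimum is at most $\varepsilon$.

An optimal dual solution therefore satisfies (2), and the pairs $x=x'$ force $b_i\ge0$. Taking the least optimal $a$ makes the choice measurable. ∎

Fix $\beta>0$. Let $o_i^j=\max_X\ell_i^j-\min_X\ell_i^j$, and let $j_i$ be the first $j$ with $o_i^j>\beta$, or $\infty$ if there is none. Put $\mathcal F=\{i:j_i<\infty\}$. Call message $j$ *quiet* if $j<j_i$ for its sender $i$.

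Given the history, let $E_j$ be the set of values that make message $j$ quiet, and let $\pi_j(x)=\int_{E_j}q_j(\cdot|x)$. Define
$$S(x)=\sum_{j\text{ quiet}}\ln\frac{q_j(\mu_j|x)}{\pi_j(x)},\qquad J(x)=\sum_i\ell_i(x)-S(x).$$
Here $S$ is a partial log-likelihood in the sense of Cox [14].

**Lemma 4.8** *Suppose $2\zeta<\beta\le\varepsilon\le1/4$. For $x,x'\in X$,*
$$\mathbb E_x\,\psi\big(S(x')-S(x)\big)\le\tfrac12\mathrm e^\beta(x-x')^2\,\mathbb E_xa^2+2\beta\varepsilon,\tag{3}$$
$$\mathbb E_x\big[J(x)-\min_XJ\big]\le\frac{2\mathrm e^{3\beta}}{1-2\zeta/\beta}\,\mathbb E_x(\mathrm e^B-1).\tag{4}$$

*Proof* Let $\Lambda_i^j(x')=\exp(\ell_i^j(x')-\ell_i^j(x))$. This is the likelihood ratio of the first $j$ messages when only agent $i$'s parameter is changed to $x'$. It is therefore a $P_x$-martingale starting at $1$. By (1), it stays in $[\mathrm e^{-\varepsilon},\mathrm e^\varepsilon]$.

*Proof of (3).* Write $\Delta=S(x')-S(x)$, and let primes denote evaluation at $x'$. Each message contributes to $\mathrm e^\Delta$ a factor of conditional mean $1$, so $\mathbb E_x\mathrm e^\Delta=1$. Using $\pi\ln(\pi'/\pi)\le\pi'-\pi$, we obtain
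$$\mathbb E_x\psi(\Delta)=-\mathbb E_x\Delta\le\sum_j\mathbb E_x\int_{E_j}\Big(q_j\ln\frac{q_j}{q_j'}+q_j'-q_j\Big)=\mathbb E_x\sum_{j\text{ quiet}}\psi\Big(\ln\frac{q_j'}{q_j}\Big).$$

Let $\Phi$ be the convex $C^1$ function that equals $u-1-\ln u$ on $[\mathrm e^{-\beta},\mathrm e^\beta]$ and is affine on each side of this interval. The quantity
$$\Phi(\Lambda_i^j)-\Phi(\Lambda_i^{j-1})-\Phi'(\Lambda_i^{j-1})(\Lambda_i^j-\Lambda_i^{j-1})$$
is nonnegative, and equals $\psi(\ln(q_j'/q_j))$ at each quiet message of agent $i$. Summing and using the martingale property gives $\mathbb E_x\psi(\Delta)\le\mathbb E_x\sum_i\Phi(\Lambda_i^K)$.

The derivative of $y\mapsto\Phi(\mathrm e^y)$ has magnitude at most $\mathrm e^\beta|y|$ for $|y|\le\beta$, and at most $2\beta$ for $|y|\le\varepsilon$. Since $ah_i|x-x'|\le a\zeta\le\beta$, (2) yields
$$\Phi(\Lambda_i^K)\le\tfrac12\mathrm e^\beta a^2h_i^2(x-x')^2+2\beta b_i .$$
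Summing over $i$ proves (3).

*Proof of (4).* Let $U_i^j\ge1\ge L_i^j$ be the maximum and minimum of $\Lambda_i^j$ on $X$. Then $U_i^j$ and $U_i^j-L_i^j$ are submartingales, and $o_i^j=\ln(U_i^j/L_i^j)$. Since
$$J=\sum_{j\text{ quiet}}\ln\pi_j+\sum_{i\in\mathcal F}(\ell_i^K-\ell_i^{j_i-1}),$$
we have
$$J(x)-\min_XJ\le\sum_{j\text{ quiet}}\max_{x'}\ln\frac{\pi_j}{\pi_j'}+\sum_{i\in\mathcal F}\ln\frac{U_i^{j_i-1}}{L_i^K}.\tag{5}$$

Consider message $j$, with sender $i$, on a history with $j_i\ge j$. On $E_j$ we have $q_j'\ge\mathrm e^{-2\beta}q_j$, so $\pi_j'\ge\mathrm e^{-2\beta}\pi_j$. The message is quiet with probability $\pi_j$. Hence its conditional mean contribution to the first sum in (5) is at most
$$\mathrm e^{2\beta}\max_{x'}(\pi_j-\pi_j')=\mathrm e^{2\beta}\max_{x'}\int_{E_j^c}(q_j'-q_j)\le\mathrm e^{2\beta}\,\mathbb E_x\Big[\mathbf 1_{\{j_i=j\}}\Big(\frac{U_i^j}{L_i^{j-1}}-1\Big)\,\Big|\,\text{history}\Big].$$
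By the submartingale property, we may replace $U_i^j$ by $U_i^K$ here.

The numbers $u_1=\ln(U_i^K/L_i^{j_i-1})$ and $u_2=\ln(U_i^{j_i-1}/L_i^K)$ are nonnegative, with sum at most $o_i^K+\beta$. Also, $\mathrm e^{u_1}-1+u_2\le\mathrm e^{u_1+u_2}-1$. Setting $Z=\mathbb E_x\sum_{i\in\mathcal F}(\mathrm e^{o_i^K}-1)$, we get
$$\mathbb E_x\big[J(x)-\min_XJ\big]\le\mathrm e^{2\beta}\big(\mathrm e^\beta Z+(\mathrm e^\beta-1)\mathbb E_x|\mathcal F|\big).\tag{6}$$

At step $j_i$ we have $U_i-L_i\ge1-\mathrm e^{-\beta}$, whereas $U_i^K-L_i^K\le\mathrm e^{o_i^K}-1$. Optional stopping gives $(1-\mathrm e^{-\beta})\mathbb E_x|\mathcal F|\le Z$. Thus (6) is at most $2\mathrm e^{3\beta}Z$.

Finally, $o_i^K\le b_i+\zeta/2$ by (2), so $\mathrm e^{o_i^K}-1\le\mathrm e^{b_i}-1+\zeta$. Therefore
$$Z\le\mathbb E_x(\mathrm e^B-1)+\zeta\,\mathbb E_x|\mathcal F|\le\mathbb E_x(\mathrm e^B-1)+(2\zeta/\beta)Z,$$
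and (4) follows. ∎

**Theorem 4.9** *Fix $n$ and $\varepsilon$. Consider a sequence of networks satisfying A1)–A3), with constant scalar measurements and $\chi\to0$. Let $\mathcal C=R/(\delta^2\varepsilon^{-2}\operatorname{tr}G^{-1})$.*

(i) *For every $\varepsilon>0$,*
$$\frac{\varepsilon^2/4}{\sinh(\varepsilon^2/4)}\le\liminf\mathcal C\le\limsup\mathcal C\le1 .$$

(ii) *If $\varepsilon\le\ln(5/4)$, then $\mathcal C\to1$, and the one-report algorithm with a suitable fit attains this limit.*

*Proof* *Upper bound.* First ignore the averaged measurement noise $\overline\omega$. The reports are then $H_i\theta+(\delta/\varepsilon)e_i$, with independent $e_i\sim\mathrm{Lap}(1)$. Put $g_i=G^{-1/2}H_i^{\mathrm T}$ and $W=\sum_ig_i\operatorname{sign}e_i$, so that $\mathbb EWW^{\mathrm T}=I$. Measure errors by $\xi=(\varepsilon/\delta)G^{1/2}(z-\theta)$.

The variable $|e_i-u|-|e_i|+u\operatorname{sign}e_i$ has mean $u^2/2+O(|u|^3)$ and variance $O(|u|^3)$. Hence, for fixed $\xi$,
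$$\sum_i\big(|e_i-g_i^{\mathrm T}\xi|-|e_i|\big)+\xi^{\mathrm T}W\to\|\xi\|^2/2$$
in probability. By Pollard's convexity lemma [16], pointwise convergence in probability of convex functions to a deterministic limit is uniform on compact sets. Since $W$ is tight, convexity then gives $\xi_1-W\to0$ in probability, where $\xi_1$ is the least absolute deviations error. Ties are broken by distance to the least squares fit, whose error we call $\xi_2$.

Use the first fit if $\|\xi_1-\xi_2\|\le A$, and the second otherwise. Both $W$ and $\xi_2$ have bounded fourth moments, so the resulting error satisfies $\limsup\mathbb E\|\xi-W\|^2=O(1/A)$. Letting $A$ grow slowly along the sequence gives
$$\mathbb E\|\xi-W\|^2\to0.\tag{7}$$
The risk is therefore $(1+o(1))\delta^2\varepsilon^{-2}\operatorname{tr}G^{-1}$.

For a fixed network, the error is a function of the total report noise, with at most linear growth. Its second moment given $\overline\omega$ is continuous in $\overline\omega$, by dominated convergence with the Laplace density, and grows at most quadratically. Since $\mathbb E\|\overline\omega\|^2\le N\sigma^2/T$, the effect of $\overline\omega$ vanishes as $T\to\infty$, uniformly over A3).

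*Lower bound in* (i). Take $s=1$ and fix $M$, so that $\zeta\to0$. For distinct $x,x'\in X$, (2) and the triangle inequality give
$$\Big(\sum_i(\ell_i(x)-\ell_i(x'))^2\Big)^{1/2}\le a|x-x'|+B\le\frac{\varepsilon|x-x'|}{1-\zeta}.$$
As $\zeta\to0$ and then $M\to\infty$, the bound in Lemma 4.3 tends to $1/(4\sinh(\varepsilon^2/4))$. This bound does not depend on $\sigma$, so Lemma 4.4 with $\sigma\to\infty$ proves (i).

*Lower bound in* (ii). We use a weighted discrete form of the van Trees argument [15]. For a large integer $A$, take
$$s=A^{-2},\qquad M=A^4,\qquad\beta=A^{-5},$$
and take $\chi$ so small that $\zeta\le\beta/A$. Let $\overline{\mathbb E}$ denote expectation with $x$ uniform on $X$. We will show that $r\ge\varepsilon^{-2}-O(1/A)$, with a constant depending only on $\varepsilon$. We may assume $r\le\varepsilon^{-2}$.

Put $\rho(x)=\exp(\min_XJ-J(x))\le1$ and $u_j=\rho(js)p_{js}/M$. Then $u_{j+1}=u_j\mathrm e^{\Delta_j}$, where $\Delta_j=S(js+s)-S(js)$. Let $g$ be the projection onto $[-A,A]$, and set
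$$\mathcal I=\int\sum_{j<M}g(z-js)(u_{j+1}-u_j)\,\mathrm d\nu .$$
Sum by parts, using $g(w+s)-g(w)\ge s\mathbf 1_{\{|w|\le A-1\}}$ and $\int u_j\,\mathrm d\nu\le1/M$. Markov's inequality then gives
$$\mathcal I\ge s\Big(\overline{\mathbb E}\rho-\frac r{(A-1)^2}-\frac2A\Big).\tag{8}$$

For $|\lambda|<1$, maximizing over $y$ shows that
$$\lambda(\mathrm e^y-1)-\psi(y)\le-\lambda-\ln(1-\lambda)\le\frac{\lambda^2}{2(1-|\lambda|)}.$$
Apply this with $y=\Delta_j$ and $\lambda=\varepsilon^2s\,g(z-js)$. Since $\rho\le1$, (3) yields
$$\varepsilon^2s\,\mathcal I\le\frac{\mathrm e^\beta s^2}2\overline{\mathbb E}a^2+2\beta\varepsilon+\frac{\varepsilon^4s^2r}{2(1-\varepsilon^2/A)}.\tag{9}$$
As $\beta/s^2=1/A$, inequalities (8) and (9) imply
$$\varepsilon^4r\ge2\varepsilon^2\,\overline{\mathbb E}\rho-\overline{\mathbb E}a^2-O(1/A).$$

By (4), $\overline{\mathbb E}\rho\ge1-2\overline{\mathbb E}(\mathrm e^B-1)-O(1/A)$. By (2), $a^2\le(\varepsilon-B)^2+O(1/A)$. Consequently,
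$$\varepsilon^4r\ge\varepsilon^2+\overline{\mathbb E}\big[2\varepsilon B-B^2-4\varepsilon^2(\mathrm e^B-1)\big]-O(1/A).$$
For $0\le B\le\varepsilon$, the bracket is at least $\varepsilon B\big(1-4(\mathrm e^\varepsilon-1)\big)$. This is nonnegative when $\mathrm e^\varepsilon\le5/4$.

Apply Lemma 4.4 and let $\sigma\to\infty$, then $\chi\to0$, then $A\to\infty$. ∎

**Remark 4.10** The lower bound in (i) exceeds $0.98$ for $\varepsilon\le1$. It exceeds $0.85$ at $\varepsilon=2$, the total budget of the all-iteration simulation in [1]. In contrast to [4], the optimality in (ii) holds among all interactive algorithms.

### 4.4 Perturbations That Visit Few Agents

**Theorem 4.11** *Suppose A1) and A3) hold, $n=1$, $H_i(t)=1$, $\varepsilon\le1$ and $1\le k\le N$. There are absolute constants $c,C>0$ such that, under $k$-adjacency,*
$$\frac{c\,\delta_\sigma^2}{N\varepsilon^2}\,\mathrm e^{-N\varepsilon^2/k^2}\le R_\sigma\le\frac{C\delta^2}{N\varepsilon^2}\,\mathrm e^{-cN\varepsilon^2/k^2}.$$

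*Proof* Write $u=N\varepsilon^2/k^2$. For the lower bound, take $v=1$ and $k'=\min\{k,\lfloor\sqrt N\rfloor\}$. By (1), any $k'$ of the numbers $|\ell_i(x+1/k')-\ell_i(x)|$ sum to at most $\varepsilon$. All but the largest $k'$ are thus at most $\varepsilon/k'$, and the sum of all their squares is at most $\varepsilon^2+N\varepsilon^2/k'^2\le2N\varepsilon^2/k'^2$.

By the triangle inequality, we may take $V(s)=2N\varepsilon^2s^2$ for multiples $s$ of $1/k'$. Choose the least such $s\ge1/(\varepsilon\sqrt N)$. Then $V(s)/4\le1+N\varepsilon^2/k'^2\le5+u$. Lemma 4.3 and the finite prior argument of Lemma 4.4 give $R_\sigma\ge\delta_\sigma^2\mathrm e^{-5-u}/(2N\varepsilon^2)$.

For the upper bound, Theorem 4.5 suffices when $u$ is below an absolute constant. Otherwise we first localize $\theta$ and then select a cell by randomized response, as in [10]. Run the one-report algorithm with budget $\varepsilon/2$, and let $z_0$ be the mean report. Put $r_0=\delta/(\varepsilon\sqrt N)$, and cut $[z_0-ur_0,z_0+ur_0]$ into $Q=\lceil\mathrm e^{u/1000}\rceil$ equal cells.

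Label the cells by words in $\{\pm1\}^N$ at pairwise Hamming distance at least $N/4$. The Gilbert-Varshamov bound supplies at least $\mathrm e^{N/8}$ such words, which suffices because $u\le N$. Agent $i$ finds the cell nearest to $\overline y_i$ and sends the $i$th symbol of its label by randomized response with parameter $\varepsilon/(2k)$. At most $k$ agents are perturbed, so the two stages together are $\varepsilon$-private. The estimate is the center of the cell whose label best matches the responses.

Let $T\to\infty$. The error $e_0=z_0-\theta$ becomes a mean of Laplace variables, with $\mathbb E\,\mathrm e^{\pm e_0/(4r_0)}=(1-1/(4N))^{-N}\le4/3$. Since $e_0$ has a bounded density, with probability tending to one all agents choose the cell nearest to $\theta$.

Each response has bias $\tanh(\varepsilon/(4k))\ge\varepsilon/(5k)$. By Hoeffding's inequality, decoding then fails with probability at most $Q\mathrm e^{-u/200}$. The limiting risk is therefore at most
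$$4\,\mathbb E\big[e_0^2\mathbf 1_{\{|e_0|>ur_0\}}\big]+4u^2r_0^2\big(Q^{-2}+Q\mathrm e^{-u/200}\big)\le Cr_0^2\mathrm e^{-cu}.\qquad∎$$

## 5 Example

We show that Theorem 4.9(ii) cannot hold for all $\varepsilon$. The construction uses a randomized sign correction, as in [17], but from a single agent.

Let $n=1$, $H_i=1$ and $\varepsilon\ge10$. Run the estimator of Theorem 4.9 with budget $\varepsilon-5/2$ to obtain $z_0$. Agent 1 then sends $\operatorname{sign}(\overline y_1-z_0)$ by randomized response with parameter $5/2$. Call its message $\Sigma$. The two stages together are $\varepsilon$-private.

Let $e_0$ be the error of $z_0$ in the limit $T\to\infty$. Translation equivariance implies that the law of $e_0$ does not depend on $\theta$ and has no atom at zero. In this limit, $\mathbb E[\Sigma\,|\,e_0]=-\tanh(5/4)\operatorname{sign}e_0$. Hence the estimate $z_0+\tanh(5/4)\,\mathbb E|e_0|\,\Sigma$ has limiting risk
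$$\mathbb Ee_0^2-\tanh^2(5/4)\,(\mathbb E|e_0|)^2 .$$
By (7) and the central limit theorem, $(\mathbb E|e_0|)^2/\mathbb Ee_0^2\to2/\pi$ as $N\to\infty$. Therefore
$$\limsup_{N\to\infty}\mathcal C\le\frac{1-(2/\pi)\tanh^2(5/4)}{\big(1-5/(2\varepsilon)\big)^2}<0.97 .$$
Thus, at a large budget, spending part of it on one bit from one agent improves the leading constant of an arbitrarily large network.

## 6 Conclusion

We have bounded the error floor of all distributed estimators that are private over all iterations when the perturbed agent may change with time. For constant scalar measurements, fixed dimension, vanishing leverage and $\varepsilon\le\ln(5/4)$, the worst-case floor is $(1+o(1))\delta^2\varepsilon^{-2}\operatorname{tr}G^{-1}$. For identical scalar agents, the supremum of the budgets at which this formula holds lies between $\ln(5/4)$ and $10$. Its value remains open, as does the exact constant for a prescribed noise variance or for Gaussian noise.

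## References

[1] Wang J M, Tan J W, and Zhang J F, Differentially private distributed parameter estimation, *Journal of Systems Science and Complexity*, 2023, **36**: 187–204.

[2] Kar S, Moura J M F, and Ramanan K, Distributed parameter estimation in sensor networks: Nonlinear observation models and imperfect communication, *IEEE Transactions on Information Theory*, 2012, **58**(6): 3575–3605.

[3] Dwork C and Roth A, The algorithmic foundations of differential privacy, *Foundations and Trends in Theoretical Computer Science*, 2014, **9**(3–4): 211–407.

[4] Nozari E, Tallapragada P, and Cortés J, Differentially private average consensus: Obstructions, trade-offs, and optimal algorithm design, *Automatica*, 2017, **81**: 221–231.

[5] Geng Q and Viswanath P, The optimal noise-adding mechanism in differential privacy, *IEEE Transactions on Information Theory*, 2016, **62**(2): 925–951.

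[6] Koufogiannis F, Han S, and Pappas G J, Optimality of the Laplace mechanism in differential privacy, arXiv: 1504.00065, 2015.

[7] Kairouz P, Oh S, and Viswanath P, Differentially private multi-party computation: Optimality of non-interactive randomized response, arXiv: 1407.1546, 2014.

[8] Beimel A, Nissim K, and Omri E, Distributed private data analysis: On simultaneously solving how and what, arXiv: 1103.2626, 2011.

[9] Duchi J and Rogers R, Lower bounds for locally private estimation via communication complexity, arXiv: 1902.00582, 2019.

[10] Kent A, Berrett T B, and Yu Y, Rate optimality and phase transition for user-level local differential privacy, arXiv: 2405.11923, 2024.

[11] Raskhodnikova S, Smith A, Wagaman C, et al., Local node differential privacy, arXiv: 2602.15802, 2026.

[12] Bar-Yossef Z, Jayram T S, Kumar R, et al., An information statistics approach to data stream and communication complexity, *Journal of Computer and System Sciences*, 2004, **68**(4): 702–732.

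[13] Carruthers P and Nieto M M, Phase and angle variables in quantum mechanics, *Reviews of Modern Physics*, 1968, **40**(2): 411–440.

[14] Cox D R, Partial likelihood, *Biometrika*, 1975, **62**(2): 269–276.

[15] Gill R D and Levit B Y, Applications of the van Trees inequality: A Bayesian Cramér-Rao bound, *Bernoulli*, 1995, **1**(1–2): 59–79.

[16] Pollard D, Asymptotics for least absolute deviation regression estimators, *Econometric Theory*, 1991, **7**(2): 186–199.

[17] Kalinin N and Steinberger L, Efficient estimation of a Gaussian mean with local differential privacy, *Proceedings of the 28th International Conference on Artificial Intelligence and Statistics*, PMLR, 2025, **258**: 118–126.
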